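# How Much Privacy Noise Can Muon Take? Convergence at Every Noise Level and a Rank-Free Clipping Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-Muon clips per-example gradients, adds Gaussian noise, and orthogonalizes the momentum. Gaponov, Malinovsky, Shulgin, and Richtárik (2026) analyzed it under active clipping, but only when the nuclear norm of the filtered noise is below the clipping threshold. None of their Muon experiments meets this condition.

Under the same assumptions on the objective, we prove a guarantee in expectation for every noise level, momentum, and horizon. It covers Muon, Scion, sign descent, and normalized SGD. For an $r\times N$ weight matrix with $r\le N$ and a fixed privacy budget, it improves the known Frobenius-norm guarantee by a factor $\sqrt r$ in the clipping floor, and by the same factor up to a logarithm in the privacy term. A matching lower bound shows that the privacy noise is what lowers the floor. We also show that the noise condition cannot be removed for arbitrary norms.

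## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. This direction is the output of a linear minimization oracle (LMO) over a spectral-norm ball. Other balls give sign descent, normalized SGD, and Scion (Pethick et al., 2025). Each of these methods becomes differentially private when it is fed the clipped, noisy gradients of DP-SGD (Abadi et al., 2016).

Gaponov et al. (2026) analyzed this family without assuming bounded gradients. They showed that clipping at threshold $c$ rescales the gradient, up to a residual of relative size $b=\min\{\sigma,\sigma^2/c\}$, where $\sigma^2$ is the per-example variance. Their main theorem leaves two gaps.

1. It treats the privacy noise as a worst-case error, so the dual norm of that noise must be smaller than $c$.
2. For Muon its floor is $\sqrt r\,b$, whereas clipped SGD reaches $b$ in the Frobenius norm (Koloskova et al., 2023).

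We close both gaps without changing the algorithm.

**Key observation: Gaussian noise smooths the LMO, even along an adaptive trajectory.** Let $G$ be a fixed $r\times N$ matrix with singular values $\varsigma_i$. Let $W$ be any random matrix whose law has relative entropy $\mathcal K$ with respect to $\mathcal N(0,s^2I)$. We prove, with universal constants $\theta_0,C>0$, that

$$
\mathbb E\big[\|G+W\|_{\rm nuc}-\|W\|_{\rm nuc}\big]\ \ge\ \theta_0\sum_{i=1}^r\frac{\varsigma_i^2}{\varsigma_i+s\sqrt N}-\frac{Cs\,\mathcal K}{\sqrt N}. \tag{1}
$$

The left side is a lower bound on the expected alignment of $G$ with the polar factor of $G+W$. Singular directions far below the noise level therefore still contribute descent. The clipping residual enters only through $\mathcal K$, which depends on its Euclidean size. Its nuclear norm plays no role.

**Contributions.**

- **Convergence at every noise level.** Theorem 1 needs no small-noise condition and no run-in period. The earlier stepsize condition is replaced by an explicit factor. The theorem also covers Poisson sampling under a mild batch-size condition.
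- **A better privacy–utility bound.** With calibrated noise, Muon reaches Frobenius gradient norm $\widetilde O(\sqrt{c\mathcal P}+\mathcal P)+O(b)$, where $\mathcal P\asymp\sqrt{L\Phi_0N\log(1/\delta)}/(n\varepsilon)$ (Corollary 2). The previous bound was $O(\sqrt r\,(\sqrt{c\mathcal P}+b))$ on the nuclear norm, and it required $r\mathcal P\lesssim c$.
- **Sharpness.** For $c\ge r^{1/4}\sigma$, the worst-case Frobenius floor is $\Theta\big(b\,(1+\min\{\sqrt r,b/\tau\})\big)$, where $\tau$ is the operator-norm scale of the filtered noise (Theorem 2). For a norm within a factor $\sqrt2$ of the Euclidean one, large noise stalls the method for exponentially many steps (Proposition 1).

**Closest work.** The setting, the decomposition of the clipped mean into a rescaled gradient and a residual, and the use of scale invariance come from Gaponov et al. (2026). Xie (2026) showed that the mean polar update under Gaussian noise is a scaled gradient step when the signal is small. Inequality (1) holds at every signal strength and tolerates non-Gaussian perturbations. Our convergence proof needs both properties.

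## 2 Setup and Algorithm

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathcal X=\prod_l\mathbb R^{r_l\times N_l}$, with blocks transposed so that $r_l\le N_l$. The Euclidean (Frobenius) norm is $\|\cdot\|_2$. A *block-spectral norm* with radii $R_l>0$, and its dual, are

$$
\|x\|=\max_l\frac{\|X_l\|_{\rm op}}{R_l},\qquad \|g\|_\star=\sum_lR_l\|G_l\|_{\rm nuc}.
$$

We rescale so that $\min_lR_l=1$, and put

$$
\rho=\Big(\sum_lR_l^2r_l\Big)^{1/2},\qquad \kappa=\min_l\frac{\sqrt{N_l}}{R_l},\qquad H=\sum_lR_lr_l\sqrt{N_l}.
$$

Then $\|g\|_2\le\|g\|_\star\le\rho\|g\|_2$ and $\rho^2\kappa\le H$. For a standard Gaussian $Z$, we have $H/\sqrt3\le\mathbb E\|Z\|_\star\le H$ (Appendix A).

The norm is *balanced* if $R_l\propto\sqrt{N_l}$, in which case $H=\rho^2\kappa$. The following norms are balanced.

| Method | Blocks | $\rho$ | $\kappa$ |
|---|---|---|---|
| Muon | one, of size $r\times N$ | $\sqrt r$ | $\sqrt N$ |
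| Sign descent | $d$, of size $1\times1$ | $\sqrt d$ | $1$ |
| Normalized SGD | one, of size $1\times d$ | $1$ | $\sqrt d$ |

Multi-layer Muon with the update scaling of Liu et al. (2025) is also balanced. Scion's combinations of spectral, row, column, and sign norms are block-spectral.

Write $\mathrm{LMO}(m)\in\arg\min_{\|u\|\le1}\langle m,u\rangle$ and $\mathrm{clip}_c(y)=cy/\max\{c,\|y\|_2\}$.

**Algorithm 1 (DP-Muon).** Set $m_0=0$. At each step $k=0,1,\dots$, independently draw a uniform subset $S_k\subseteq[n]$ of size $B$ and a vector $z_k\sim\mathcal N(0,c^2\sigma_{\rm DP}^2I)$. Then compute

$$
\hat g_k=\frac1B\sum_{i\in S_k}\mathrm{clip}_c(\nabla f_i(x_k))+z_k,\qquad m_{k+1}=(1-\alpha)m_k+\alpha\hat g_k,\qquad x_{k+1}=x_k+\gamma\,\mathrm{LMO}(m_{k+1}).
$$

We use the privacy calibration of Gaponov et al. (2026, Proposition 1). There are constants $c_1,c_2$ such that, for $\varepsilon<c_1(B/n)^2K$, a run of $K$ steps is $(\varepsilon,\delta)$-DP under replace-one adjacency if

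$$
\sigma_{\rm DP}=\sigma_0\sqrt K,\qquad \sigma_0:=\frac{c_2\sqrt{\log(1/\delta)}}{n\varepsilon}. \tag{2}
$$

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$ for all $x,y$, and $f(x_0)-\inf f\le\Phi_0$, with $L,\Phi_0>0$.

**Assumption 2.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|_2^2\le\sigma^2$ for all $x$.

The individual losses need not be smooth or Lipschitz. When tuning, we treat $L,\Phi_0,\sigma$ as public bounds. The symbols $C$ and $\lesssim$ refer to universal constants.

## 3 Theory: How Muon Handles Privacy Noise

### 3.1 Noise smooths the dual norm

For $s>0$, define

$$
\mathcal H_s(g)=\sum_lR_l\sum_{i=1}^{r_l}\frac{\varsigma_i(G_l)^2}{\varsigma_i(G_l)+s\sqrt{N_l}},\qquad F_g(W)=\|g+W\|_\star-\|W\|_\star .
$$

The Huber-type function $\mathcal H_s$ grows linearly in singular values above the noise level and quadratically in those below it. It tends to $\|g\|_\star$ as $s\to0$.

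**Lemma 1 (Robust Gaussian alignment).** There are universal $\theta_0,C>0$ with the following property. Fix $g\in\mathcal X$, and let $W$ be random with $\mathcal K=\mathrm{KL}(W\,\|\,\mathcal N(0,s^2I))<\infty$. Then

$$
\mathbb E F_g(W)\ge\theta_0\mathcal H_s(g)-Cs\mathcal K/\kappa .
$$

The next lemma turns $F$ into descent. For $W=0$ and $A_0=A$, it is the projective bound of Gaponov et al. (2026, Lemma 2), which builds on Cutkosky and Mehta (2020).

**Lemma 2 (Projective bound with noise).** Let $m=Ag+W+Y$ with $A\ge A_0>0$, and let $u=-\mathrm{LMO}(m)$. Then

$$
\langle g,u\rangle\ge\frac{F_{A_0g}(W)-2\|Y\|_\star}{A_0}.
$$

### 3.2 Convergence of DP-Muon

The clipping, sampling, and privacy scales are

$$
b=\min\Big\{\sigma,\frac{\sigma^2}c\Big\},\quad \hat b=\min\{b,c\},\quad v=\sigma\sqrt{\frac\alpha B},\quad \omega=\sigma_{\rm DP}\sqrt\alpha,\quad \tau=c\omega\kappa,\quad \nu=c\omega H .
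$$

For one matrix, $\tau$ and $\nu=r\tau$ are the operator-norm and nuclear-norm scales of the noise in the momentum. Set

$$
\Lambda=\log\Big(e+\frac\nu c+\frac{\alpha\nu}{L\gamma}\Big),\qquad \Delta=\frac{L\gamma}\alpha\Lambda,\qquad 
\mathcal E=\min\Big\{\rho(b+v),\ \frac{b\hat b+v^2\log(e/\alpha)}\tau\Big\}.
$$

Clipping shrinks a large gradient relative to the noise. We therefore measure stationarity by

$$
\mathcal H(g):=\mathcal H_{\omega\max\{c,\|g\|_2\}}(g).
$$

**Theorem 1.** Let Assumptions 1–2 hold for a block-spectral norm. For all $\gamma,c,\sigma_{\rm DP}>0$, $\alpha\in(0,1)$, $1\le B\le n$, and $K\ge1$,

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathcal H(\nabla f(x_k))\ \le\ \mathcal R:=C\Big(1+\frac\Delta c\Big)^2\Big(\frac{\Phi_0}{\gamma K}+\Delta+\mathcal E\Big).
$$

The same bound holds for Poisson sampling at rate $B/n$, provided $B\ge C\alpha\Lambda$.

The privacy noise increases $\mathcal R$ only through the logarithm $\Lambda$, and it decreases $\mathcal E$. Its main cost appears when $\mathcal H$ is converted to a norm. Let $\overline G_\star$ and $\overline G_2$ be the averages over $0\le k<K$ of $\mathbb E\|\nabla f(x_k)\|_\star$ and $\mathbb E\|\nabla f(x_k)\|_2$.

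**Corollary 1.** In the setting of Theorem 1,

$$
\overline G_\star\le(1+\nu/c)\mathcal R+\sqrt{\nu\mathcal R}.
$$

If the norm is balanced, then also

$$
\overline G_2\le(1+\tau/c)\mathcal R+\sqrt{\tau\mathcal R}.
$$

As $K\to\infty$, and then $\gamma\to0$ and $B\to\infty$, the second bound tends to at most

$$
C\,b\,\big(1+\min\{\rho,\hat b/\tau\}\big). \tag{3}
$$

Once $\tau\ge\hat b$, the floor (3) is $O(b)$, as for clipped SGD. At a fixed privacy budget, one reaches this regime by choosing $\alpha K$ large enough.

**Corollary 2 (Calibrated rate).** Let the norm be balanced, let the noise be given by (2), and put

$$
\mathcal P=\kappa\sigma_0\sqrt{L\Phi_0},\qquad \Lambda_0=\log\big(e\rho^2(1+\mathcal P/c)\big),\qquad \mathcal Q=\mathcal P\sqrt{\Lambda_0}.
$$

For every $\sigma_0,c,B$ and all sufficiently large $K$, the values of $\alpha,\gamma$ in Appendix C give

$$
\overline G_2\lesssim\sqrt{c\mathcal Q}+\mathcal Q+b .
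$$

In particular, for Muon with $\mathcal Q\le c$,

$$
\overline G_2\lesssim\big(L\Phi_0\log(er)\big)^{1/4}\bigg(\frac{c\sqrt{N\log(1/\delta)}}{n\varepsilon}\bigg)^{1/2}+\min\Big\{\sigma,\frac{\sigma^2}c\Big\}.
$$

**Proof sketch.** The current gradient depends on the noise stored in the momentum, so Lemma 1 cannot be applied to it directly. We condition on the history about $\Lambda/\alpha$ steps earlier and use the gradient at that time.

Within this window, the clipping residuals and sampling errors can be written as predictable shifts of the Gaussian inputs. This bounds the relative entropy of the accumulated noise. Lemma 2 then replaces the random clipping scale by a lower bound known at the start of the window, and Lemma 1 gives descent. Older terms have geometrically decaying weights. Appendix B contains the complete argument.

### 3.3 Sharpness

**Theorem 2 (The floor is tight at every noise level).** Consider one $r\times N$ block. Fix $L,c,\sigma_{\rm DP}>0$, $\alpha\in(0,1)$, and $0<\sigma\le c\,r^{-1/4}$, so that $b=\hat b=\sigma^2/c$. There exist $f$ and $x_0$, with decompositions $f=\frac1n\sum_if_i$ for arbitrarily large $n$, that satisfy Assumptions 1–2 for some $\Phi_0$ and have the following property. For $B=n$ and every $\gamma\in(0,1]$, with probability at least $1/2$,

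$$
\inf_{k\ge0}\|\nabla f(x_k)\|_2\gtrsim b\,\big(1+\min\{\sqrt r,b/\tau\}\big).
$$

Thus, when $\tau\le b/\sqrt r$, orthogonalization can amplify the clipping bias by $\sqrt r$, even in the Frobenius norm. The amplification disappears as $\tau$ rises to $b$.

**Proposition 1 (Some restriction on the norm is necessary).** On $\mathbb R\times\mathbb R^N$, take $\|(t,y)\|=|t|+\|y\|_2$ and $f_i(t,y)=Lt^2/2$ for all $i$. Suppose $\omega\sqrt N\ge6$. Then for all $c,\gamma,x_0$, with probability at least $1-3Ke^{-N/32}$, we have $\nabla f(x_k)=\nabla f(x_0)$ for every $k\le K$.

Here $\sigma=0$ and $\mathbb E\|Z\|_\star\asymp\sqrt N$. So, over the class of all norms, the method can stall once the filtered noise exceeds a constant multiple of $c$ in dual norm.

### 3.4 Comparison with existing guarantees

Theorem 1 of Gaponov et al. (2026) requires

$$
L\gamma/\alpha\le c/4,\qquad \nu_{\rm DP}\le c/20,\qquad K>\lceil\log2/\alpha\rceil,
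$$

where $\nu_{\rm DP}\ge\nu$ is a high-probability bound on the filtered noise. Under the first two conditions, $\log(e+x)\le1+x$ gives $\Delta\le2L\gamma/\alpha+\nu\le c$. Corollary 1 then yields

$$
\overline G_\star\lesssim\frac{\Phi_0}{\gamma K}+\frac{L\gamma}\alpha+\nu+\mathcal E .
$$

Since $\mathcal E\le\rho(b+v)$, this recovers their bound in expectation for block-spectral norms. At fixed noise, $\alpha=K^{-1/2}$ and $\gamma=K^{-3/4}$ give $O(K^{-1/4})+O(\rho b)$.

For a balanced norm, their calibrated bound is $\widetilde O(\rho\sqrt{c\mathcal P})+O(\rho b)$ in the dual norm, and it requires $\rho^2\mathcal P\le c/1200$. Corollary 2 has no such requirement. In their range, it implies their rate up to a logarithm, because $\|g\|_\star\le\rho\|g\|_2$. In the other direction, their result gives only a Euclidean bound that is about $\rho$ times larger than ours.

The table compares the guarantees for one $r\times N$ matrix.

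| Work | Dependence on the noise | Implied Frobenius floor |
|---|---|---|
| Kim and Fan (2026) | additive term of order $\nu$ | $\sqrt r\,\mathbb E(\lVert\nabla f_i\rVert_2-c)_+$ |
| Gaponov et al. (2026) | additive term of order $\nu$; requires $\nu\lesssim c$ | $\sqrt r\,b$ |
| This work | through $\tau=\nu/r$ and $\Lambda$; unrestricted | $b(1+\min\{\sqrt r,\hat b/\tau\})$ |

Gaponov et al. also note that, for rank-one gradients, their spectral bound loses to their Euclidean one. This loss can be avoided. The smoothness constants of the two geometries satisfy $L_{\rm op}\le rL_F$, so $\mathcal P$ for Muon never exceeds $\mathcal P$ for normalized SGD. Corollary 2 is therefore never worse for Muon, apart from its logarithm, whatever the spectrum of the gradients.

## 4 Related Work

**Private Muon.** Kim and Fan (2026) apply a Gaussian heat identity to the noise of the current step in order to correct the bias of a smooth Newton–Schulz map. Bhusal et al. (2026) reduce the clipping residual by averaging per-example gradients over recent iterates. Shanmugam et al. (2026) study when the singular directions of a private gradient can be recovered. Theorem 1 does not require such recovery.

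**Noise and sign methods.** Chen et al. (2020) proposed adding noise before a sign to correct its bias. Stationarity measures that mix linear and quadratic terms according to the signal-to-noise ratio appear in Bernstein et al. (2019); see also Safaryan and Richtárik (2021). Our $\mathcal H_s$ is a matrix analogue. Compagnoni et al. (2026) study private sign descent through differential-equation approximations.

**Proof techniques.** Bounding relative entropy by the energy of a drift is classical (see Lehec, 2013). Spreading a perturbation over later noise variables is the idea behind privacy amplification by iteration (Feldman et al., 2018). Our lower bound uses a rare clipped example, as do Koloskova et al. (2023).

## 5 Conclusion and Limitations

In the geometries used by Muon and its relatives, large privacy noise slows descent but does not prevent it. The noise also stops orthogonalization from amplifying the clipping bias.

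Our upper bounds hold in expectation, whereas the theorem of Gaponov et al. holds with high probability over the privacy noise. Like them, we assume an exact LMO. We have not optimized the constants. We prove that the floor is optimal for this algorithm when $c\ge r^{1/4}\sigma$. We do not claim that the privacy term is optimal, or that DP-Muon outperforms DP-SGD.

## Appendix A. Prerequisites

Let $Z$ be standard Gaussian and $\mathcal K=\mathrm{KL}(W\|Z)$. We use the following standard facts.

- **(F1)** If $Z$ is $r\times N$ with $r\le N$, then $\mathbb E\|Z\|_{\rm op}\le2\sqrt N$ (Davidson and Szarek, 2001).
- **(F2)** There is a coupling $W=Z+E$ with $\mathbb E\|E\|_2^2\le2\mathcal K$ (Talagrand, 1996).
- **(F3)** Say that $T(Z)$ has *variance proxy* $V$ if $\log\mathbb Ee^{t(T(Z)-\mathbb ET(Z))}\le t^2V/2$ for all real $t$. In that case $\mathbb ET(W)\ge\mathbb ET(Z)-\sqrt{2V\mathcal K}$ (Boucheron et al., 2013, Lemma 4.18).
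- **(F4)** For $N\ge3$, a function on $SO(N)$ that is $\ell$-Lipschitz in the Frobenius norm has variance proxy $C\ell^2/N$ under Haar measure. The same holds on the other component of $O(N)$ (Meckes, 2019, Theorem 5.16, with Herbst's argument).
- **(F5)** Relative entropy is convex, obeys the chain rule, and does not increase under measurable maps. If the reference measure is a product, the marginal relative entropies sum to at most the joint one.

**Size of Gaussian noise.** For an $r\times N$ block,

$$
\mathbb E\sum_i\varsigma_i(Z)^2=rN,\qquad \mathbb E\sum_i\varsigma_i(Z)^4=rN(r+N+1)\le3rN^2 .
$$

Hölder's inequality gives $r\sqrt{N/3}\le\mathbb E\|Z\|_{\rm nuc}\le r\sqrt N$. Summing over blocks gives $H/\sqrt3\le\mathbb E\|Z\|_\star\le H$.

**Properties of $\mathcal H_s$.** The function $\mathcal H_s$ is nonincreasing in $s$, and

$$
\mathcal H_s(\lambda g)=\lambda\mathcal H_{s/\lambda}(g)\quad(\lambda>0),\qquad \mathcal H_{\lambda s}(g)\ge\mathcal H_s(g)/\lambda\quad(\lambda\ge1). \tag{4}
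$$

By Cauchy–Schwarz,

$$
\|g\|_\star\ge\mathcal H_s(g)\ge\frac{\|g\|_\star^2}{\|g\|_\star+sH}\ge\|g\|_\star-sH. \tag{5}
$$

For a balanced norm, each summand of $\mathcal H_s$ equals $\varsigma^2/(\varsigma/R_l+s\kappa)$, and $\varsigma/R_l\le\|g\|_2$. Hence

$$
\mathcal H_s(g)\ge\frac{\|g\|_2^2}{\|g\|_2+s\kappa}. \tag{6}
$$

## Appendix B. DP-Muon Convergence

### B.1 Proof of Lemma 1

By scaling, assume $s=1$. By (F5) and $R_l/\sqrt{N_l}\le1/\kappa$, it suffices to treat one $r\times N$ block $G$ with radius 1. Fix the coupling $W=Z+E$ of (F2).

**Step 1: small singular values.** We claim that, for a universal $\theta_1>0$,

$$
\|G\|_{\rm op}\le51\sqrt N\quad\Longrightarrow\quad\mathbb EF_G(W)\ge\frac{\theta_1\|G\|_2^2-C\mathcal K}{\sqrt N}. \tag{7}
$$

*Case $N\le2$.* The function $\phi(G)=\mathbb E\|G+Z\|_{\rm nuc}$ is smooth and even. The restriction of a norm to any line is convex and not affine, so its Gaussian convolution has positive second derivative. Thus $\nabla^2\phi$ is positive definite everywhere.

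There are only three matrix shapes with $N\le2$. By compactness, $\mathbb EF_G(Z)=\phi(G)-\phi(0)\gtrsim\|G\|_2^2$ on the set in (7). Since $|F_G|\le\|G\|_{\rm nuc}\le\sqrt2\|G\|_2$, Hoeffding's lemma gives the variance proxy $2\|G\|_2^2$. Now (F3) and Young's inequality prove (7).

*Case $N\ge3$.* As $\mathcal K<\infty$, the matrix $W$ has full rank almost surely. Let $U$ be its polar factor. Then $UU^\top=I_r$, the matrix $U^\top W$ is symmetric, and $\langle W,U\rangle=\|W\|_{\rm nuc}$.

We rotate $U$ slightly towards $G$. Put

$$
\theta=\frac1{1000\sqrt N},\qquad \Omega=\theta(U^\top G-G^\top U),\qquad \Gamma=I-(I+\Omega^2)^{1/2}.
$$

The matrix $\Omega$ is skew-symmetric, with $\|\Omega\|_{\rm op}\le1$ and $\|\Omega\|_2\le2\theta\|G\|_2$. The matrix $\Gamma$ commutes with $\Omega$ and satisfies $0\preceq\Gamma\preceq\Omega^\top\Omega$. Therefore $I-\Gamma+\Omega$ is orthogonal, and

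$$
\|\Gamma\|_{\rm nuc}\le4\theta^2\|G\|_2^2,\qquad\|\Gamma\|_2\le2\theta\|G\|_2 .
$$

Test $G+W$ against $U(I-\Gamma+\Omega)$, which has operator norm 1. Since $\langle W,U\Omega\rangle=\langle U^\top W,\Omega\rangle=0$, we get

$$
F_G(W)\ge T(U)-\langle G+W,U\Gamma\rangle,\qquad T(U):=\langle G,U\rangle+\theta\langle G,\,G-UG^\top U\rangle . \tag{8}
$$

The subtracted term is at most $(\|G\|_{\rm op}+\|Z\|_{\rm op})\|\Gamma\|_{\rm nuc}+\|E\|_2\|\Gamma\|_2$. By (F1), (F2), and $4\cdot53/1000<1/3$,

$$
\mathbb E\langle G+W,U\Gamma\rangle\le\tfrac13\theta\|G\|_2^2+2\theta\|G\|_2\sqrt{2\mathcal K}. \tag{9}
$$

It remains to bound $\mathbb ET(U)$. The polar factor $U^Z$ of $Z$ is distributed as the first $r$ rows of a Haar matrix in $O(N)$. On each component of $O(N)$, the measure is invariant under changing the signs of two rows or of two columns. Since $N\ge3$, on each component

$$
\mathbb EU^Z_{ia}=0,\qquad \mathbb E[U^Z_{ia}U^Z_{i'a'}]=\delta_{ii'}\delta_{aa'}/N .
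$$

So $T$ has the same mean on both components, namely $\theta(1-1/N)\|G\|_2^2\ge\frac23\theta\|G\|_2^2$.

The Lipschitz constant of $T$ is at most $\|G\|_2(1+2\theta\|G\|_{\rm op})\le2\|G\|_2$. By (F4) and the equality of the two means, $T(U^Z)$ has variance proxy $C\|G\|_2^2/N$. Then (F3) gives

$$
\mathbb ET(U)\ge\tfrac23\theta\|G\|_2^2-C\|G\|_2\sqrt{\mathcal K/N}.
$$

Combining this with (8), (9), and Young's inequality proves (7).

**Step 2: arbitrary singular values.** By orthogonal invariance, assume $G$ is diagonal with nonnegative, nonincreasing entries. Let $p_0$ be the number of entries exceeding $36\sqrt N$. Set $p=p_0$ if $p_0\le N/2$, and $p=r$ otherwise. In both cases $p_0\le p\le2p_0$.

Partition all matrices after the first $p$ rows and columns. Testing against block-diagonal contractions gives

$$
\|G+W\|_{\rm nuc}\ge\|G_{11}\|_{\rm nuc}-\|W_{11}\|_{\rm nuc}+\|G_{22}+W_{22}\|_{\rm nuc}.
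$$

The triangle inequality gives

$$
\|W\|_{\rm nuc}\le\|W_{22}\|_{\rm nuc}+\|[W_{11}\ W_{12}]\|_{\rm nuc}+\|W_{21}\|_{\rm nuc}.
$$

A submatrix of $W$ with $p$ rows or $p$ columns has nuclear norm at most $p\|Z\|_{\rm op}+\sqrt p\|E\|_2$. Hence

$$
F_G(W)\ge\|G_{11}\|_{\rm nuc}-3p\|Z\|_{\rm op}-3\sqrt p\|E\|_2+F_{G_{22}}(W_{22}), \tag{10}
$$

where the last term is zero if $p=r$. Inequality (10) holds for every $p\le r$.

For our choice of $p$, we have $\|G_{11}\|_{\rm nuc}\ge18p\sqrt N$. The two subtracted terms have total expectation at most

$$
6p\sqrt N+3\sqrt{2p\mathcal K}\le9p\sqrt N+\frac{3\mathcal K}{2\sqrt N}\le\frac12\|G_{11}\|_{\rm nuc}+\frac{3\mathcal K}{2\sqrt N}.
$$

If $p<r$, then $N-p\ge N/2$ and $\|G_{22}\|_{\rm op}\le36\sqrt N\le51\sqrt{N-p}$. The relative entropy of $W_{22}$ is at most $\mathcal K$, so (7) applies to the last term of (10). Altogether,

$$
\mathbb EF_G(W)\ge\frac12\|G_{11}\|_{\rm nuc}+\frac{\theta_1\|G_{22}\|_2^2}{\sqrt N}-\frac{C\mathcal K}{\sqrt N}\ge\min\{\tfrac12,\theta_1\}\,\mathcal H_1(G)-\frac{C\mathcal K}{\sqrt N}.\qquad\blacksquare
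$$

### B.2 Proof of Lemma 2

Let $W'=W+Y$. Since $\langle m,u\rangle=\|m\|_\star$ and $\|u\|\le1$,

$$
A\langle g,u\rangle=\|m\|_\star-\langle W',u\rangle\ge F_{Ag}(W').
$$

By convexity, $F_{Ag}(W')/A$ is nondecreasing in $A$. Finally, $F_{A_0g}$ is 2-Lipschitz in $\|\cdot\|_\star$, so $F_{A_0g}(W')\ge F_{A_0g}(W)-2\|Y\|_\star$. ∎

### B.3 Clipping

The next lemma is a version of Lemma 1 of Gaponov et al. (2026). We give a short proof of the form we need.

**Lemma 3.** Let $y$ be random with mean $g$ and $\mathbb E\|y-g\|_2^2\le\sigma^2$. Put $M=\max\{c,\|g\|_2\}$ and $a=c/M$. Then $\mu:=\mathbb E\,\mathrm{clip}_c(y)$ equals $\lambda g+\zeta$, where

$$
\frac a2\le\lambda\le\frac{3a}2,\qquad\|\zeta\|_2\le\min\{4ab,2c\}.
$$

Moreover, $\mathbb E\|\mathrm{clip}_c(y)-\mu\|_2^2\le4a^2\sigma^2$.

*Proof.* Let $M_y=\max\{c,\|y\|_2\}$ and $\psi=c/M_y-a$. Then $|\psi|\le a\|y-g\|_2/M_y$, so $\|\psi y\|_2\le a\|y-g\|_2$. We have

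$$
\mathrm{clip}_c(y)-ag=a(y-g)+\psi y .
$$

This gives the variance bound, and also $\mu=ag+\mathbb E[\psi y]$.

If $\sigma>M/4$, take $\lambda=a$. Then $\|\zeta\|_2\le a\sigma\le4a\sigma^2/c$. Also $\|\zeta\|_2\le\|\mu\|_2+\|ag\|_2\le2c$.

If $\sigma\le M/4$, let $\mathcal A=\{\|y-g\|_2\le M/2\}$ and take $\lambda=a+\mathbb E[\psi1_{\mathcal A}]$. On $\mathcal A$ we have $|\psi|\le2a\|y-g\|_2/M$, so $|\lambda-a|\le a/2$. The residual is

$$
\zeta=\mathbb E\big[\psi(y-g)1_{\mathcal A}+\psi y1_{\mathcal A^c}\big].
$$

On both events the integrand has norm at most $2a\|y-g\|_2^2/M$. Hence $\|\zeta\|_2\le2a\sigma^2/M\le\min\{2ab,c\}$. ∎

**Notation.** Let $\mathcal F_t$ be the history before $S_t$ and $z_t$ are drawn. Put

$$
\beta=1-\alpha,\quad g_t=\nabla f(x_t),\quad M_t=\max\{c,\|g_t\|_2\},\quad a_t=c/M_t,\quad u_t=-\mathrm{LMO}(m_{t+1}).
$$

Lemma 3 gives $\hat g_t=\lambda_tg_t+\zeta_t+\xi_t+z_t$, where $\lambda_t$ and $\zeta_t$ are $\mathcal F_t$-measurable and $\xi_t$ is the sampling error. These satisfy

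$$
\|\zeta_t\|_2\le4a_tb,\qquad\|\zeta_t\|_2^2\le16a_tb\hat b,\qquad\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\mathbb E[\|\xi_t\|_2^2\mid\mathcal F_t]\le\frac{4a_t^2\sigma^2}B. \tag{11}
$$

Every step has length at most $\gamma$, so

$$
|M_t-M_{t'}|\le\|g_t-g_{t'}\|_\star\le L\gamma|t-t'|. \tag{12}
$$

### B.4 Relative entropy of the momentum noise

Fix $j\le k$. Let $w_t=\alpha\beta^{k-t}$, $V_t=\sum_{i=t}^kw_i^2$, and

$$
W=\sum_{t=j}^kw_t(\zeta_t+\xi_t+z_t),\qquad s^2=c^2\sigma_{\rm DP}^2V_j .
$$

Since $V_t=\frac\alpha{2-\alpha}(1-\beta^{2(k-t+1)})\le\alpha$, we have $s\le c\omega$.

**Lemma 4.** Suppose $\|\zeta_t\|_2\le\bar b$ and $\mathbb E[\|\xi_t\|_2^2\mid\mathcal F_t]\le\bar\sigma^2$ for $j\le t\le k$, where $\bar b$ and $\bar\sigma$ are $\mathcal F_j$-measurable. Then, conditionally on $\mathcal F_j$,

$$
\mathrm{KL}(W\,\|\,\mathcal N(0,s^2I))\le\frac{4\bar b^2+\alpha\bar\sigma^2\log(e/\alpha)}{c^2\omega^2}.
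$$

*Proof.* All expectations are conditional on $\mathcal F_j$. For a sequence $h$, define

$$
\Theta_i(h)=w_i\sum_{t=j}^i\frac{w_t}{V_t}h_t,\qquad j\le i\le k .
$$

Exchanging the order of summation gives

$$
\sum_iw_i\Theta_i(h)=\sum_tw_th_t,\qquad\sum_i\|\Theta_i(h)\|_2^2=\sum_{t,t'}\frac{w_tw_{t'}}{V_{\min\{t,t'\}}}\langle h_t,h_{t'}\rangle .
$$

Thus $W=\sum_iw_i\big(z_i+\Theta_i(\zeta+\xi)\big)$. The shift $\Theta_i(\zeta+\xi)$ is determined by $\mathcal F_i$ and $S_i$, and $z_i$ is independent of these. The chain rule, convexity, and data processing give

$$
\mathrm{KL}(W\,\|\,\mathcal N(0,s^2I))\le\frac{\sum_i\mathbb E\|\Theta_i(\zeta+\xi)\|_2^2}{2c^2\sigma_{\rm DP}^2}\le\frac{\sum_i\mathbb E\|\Theta_i(\zeta)\|_2^2+\sum_i\mathbb E\|\Theta_i(\xi)\|_2^2}{c^2\sigma_{\rm DP}^2}.
$$

For the residuals, $\sum_{t'=t}^kw_{t'}=1-\beta^{k-t+1}\le2V_t/\alpha$. Therefore

$$
\sum_i\|\Theta_i(\zeta)\|_2^2\le2\bar b^2\sum_t\frac{w_t}{V_t}\sum_{t'=t}^kw_{t'}\le\frac{4\bar b^2}\alpha .
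$$

For the sampling errors, the cross terms have mean zero. For $t<k$, we have $w_t^2/V_t=1-V_{t+1}/V_t\le\log(V_t/V_{t+1})$. Since $V_k=\alpha^2$,

$$
\sum_i\mathbb E\|\Theta_i(\xi)\|_2^2\le\bar\sigma^2\big(1+\log(V_j/V_k)\big)\le\bar\sigma^2\log(e/\alpha).\qquad\blacksquare
$$

### B.5 Descent over one window

**Lemma 5.** Fix an integer $J\ge1/\alpha$, and put $D=L\gamma J$, $\chi=1+D/c$, and $q=e^{-\alpha J}$. For $j\ge0$, let $k=j+J-1$ and $\bar M=M_j+D$. Then

$$
\mathbb E\langle g_k,u_k\rangle\ge\frac{\theta_0}4\mathbb E\mathcal H_{\omega\bar M}(g_j)-C\chi(D+\mathcal E+q\nu)-Cq\frac\nu c\,\mathbb E\bar M,
$$

where $C$ does not depend on $J$.

*Proof.* With $W$ as in Section B.4, write $m_{k+1}=Ag_j+W+Y$, where

$$
A=\sum_{t=0}^kw_t\lambda_t,\qquad Y=\sum_{t=0}^kw_t\lambda_t(g_t-g_j)+\sum_{t<j}w_t(\zeta_t+\xi_t+z_t).
$$

For $j\le t\le k$, we have $\lambda_t\ge c/(2\bar M)$, and the corresponding weights sum to at least $1/2$. Hence

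$$
A\ge A_0:=\frac c{4\bar M},
$$

and $A_0$ is $\mathcal F_j$-measurable. By Lemma 2 and (12),

$$
\langle g_k,u_k\rangle\ge\frac{F_{A_0g_j}(W)}{A_0}-\frac{2\|Y\|_\star}{A_0}-D. \tag{13}
$$

Partition time into the windows $I_i=\{t\ge0:iJ\le k-t<(i+1)J\}$, so that $I_0=\{j,\dots,k\}$. Their weights satisfy

$$
\sum_{t\in I_i}w_t\le q^i,\qquad\sum_{t\in I_i}w_t^2\le\alpha q^{2i}.
$$

By (12), for $t\in I_i$,

$$
\|g_t-g_j\|_\star\le(i+1)D,\qquad\frac{a_t}{A_0}=\frac{4\bar M}{M_t}\le4(i+2)\chi . \tag{14}
$$

**The main term.** Condition on $\mathcal F_j$. On $I_0$ we have $a_t^2\le a_t\le8\chi A_0$. By (11) and Lemma 4, the relative entropy of $W$ is at most

$$
C\chi A_0\,\frac{b\hat b+v^2\log(e/\alpha)}{c^2\omega^2}.
$$

Also $s/A_0\le4\omega\bar M$. Lemma 1 and (4) therefore give

$$
\frac{\mathbb E[F_{A_0g_j}(W)\mid\mathcal F_j]}{A_0}\ge\frac{\theta_0}4\mathcal H_{\omega\bar M}(g_j)-C\chi\,\frac{b\hat b+v^2\log(e/\alpha)}\tau .
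$$

Alternatively, first remove $\sum_{t\in I_0}w_t(\zeta_t+\xi_t)$ from $W$. By the Lipschitz property of $F$ and (11), this changes the left side by at most $C\chi\rho(b+v)$. What remains is exactly Gaussian, so Lemma 1 applies with $\mathcal K=0$.

Taking the better of the two bounds,

$$
\frac{\mathbb E[F_{A_0g_j}(W)\mid\mathcal F_j]}{A_0}\ge\frac{\theta_0}4\mathcal H_{\omega\bar M}(g_j)-C\chi\mathcal E . \tag{15}
$$

**Drift.** By (14) and $q\le1/e$,

$$
\frac1{A_0}\sum_{t\le k}w_t\lambda_t\|g_t-g_j\|_\star\le6\chi D\sum_{i\ge0}(i+2)^2q^i\lesssim\chi D .
$$

**Old residuals.** Let $t\in I_i$ with $i\ge1$. By (11) and (14), $\|\zeta_t\|_\star/A_0\lesssim i\chi\rho b$. Since $\rho^2\tau\le\nu$, we also have

$$
\frac{\|\zeta_t\|_\star}{A_0}\le\frac{\|\zeta_t\|_2^2}{\tau A_0}+\frac{\rho^2\tau}{A_0}\lesssim i\chi\frac{b\hat b}\tau+\frac{\nu\bar M}c .
$$

Together these give $\|\zeta_t\|_\star/A_0\lesssim i\chi\mathcal E+\nu\bar M/c$. So the old residuals contribute at most $Cq(\chi\mathcal E+\nu\bar M/c)$ to $\|Y\|_\star/A_0$.

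**Old sampling and privacy noise.** These terms are correlated with $A_0$, so we bound $1/A_0$ by a quantity known earlier. For a nonempty window $I_i$ with $i\ge1$, let $t_i=\min I_i$ and $\bar M_i=M_{t_i}+(i+2)D$. This variable is $\mathcal F_{t_i}$-measurable. By (12),

$$
\bar M\le\bar M_i\le(2i+3)\bar M,\qquad a_t\le\frac{(i+3)\chi c}{\bar M_i}\quad(t\in I_i).
$$

Use $1/A_0\le4\bar M_i/c$ and condition on $\mathcal F_{t_i}$. Orthogonality of the $\xi_t$ and the bound $\mathbb E\|Z\|_\star\le H$ give

$$
\mathbb E\frac{\|\sum_{t\in I_i}w_t\xi_t\|_\star}{A_0}\lesssim iq^i\chi\rho v,\qquad
\mathbb E\frac{\|\sum_{t\in I_i}w_tz_t\|_\star}{A_0}\lesssim iq^i\frac\nu c\,\mathbb E\bar M .
$$

We have both $\rho v\le\rho(b+v)$ and $\rho v\le v^2/\tau+\rho^2\tau$. Hence $\rho v\le\mathcal E+\nu$.

Summing over $i\ge1$, and adding the drift and the old residuals, we obtain

$$
\mathbb E\frac{\|Y\|_\star}{A_0}\lesssim\chi(D+\mathcal E+q\nu)+q\frac\nu c\,\mathbb E\bar M .
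$$

Substituting this and (15) into (13) proves the lemma. ∎

### B.6 Proof of Theorem 1

**Absorbing the old noise.** We claim that

$$
\bar M\le2(c+D)+2(1+2\nu/c)\,\mathcal H_{\omega\bar M}(g_j). \tag{16}
$$

If $\|g_j\|_2<c+D$, the first term suffices. Otherwise $\bar M\le2\|g_j\|_2\le2\|g_j\|_\star$, and (5) gives $\mathcal H_{\omega\bar M}(g_j)\ge\|g_j\|_\star/(1+2\nu/c)$. This proves (16).

Choose $J=\lceil C_1\Lambda/\alpha\rceil$ with $C_1\ge2$. Then $q\le e^{-C_1\Lambda}$, and the definition of $\Lambda$ gives

$$
q\nu\le\frac{L\gamma}\alpha\le D,\qquad q\frac\nu c\Big(1+\frac{2\nu}c\Big)\le2e^{2-C_1}.
$$

Fix $C_1$ to be a large enough universal constant. Then Lemma 5 and (16) yield

$$
\mathbb E\langle g_{j+J-1},u_{j+J-1}\rangle\ge\frac{\theta_0}8\mathbb E\mathcal H_{\omega\bar M}(g_j)-C\chi(D+\mathcal E)\ge\frac{\theta_0}{8\chi}\mathbb E\mathcal H(g_j)-C\chi(D+\mathcal E). \tag{17}
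$$

The last step uses $\bar M\le\chi M_j$ and (4). Note that $D\le(C_1+1)\Delta$.

**Summation.** Assumption 1 implies $\|g_0\|_\star\le\sqrt{2L\Phi_0}$. If $K<J$, then for every $k<K$,

$$
\mathcal H(g_k)\le\|g_k\|_\star\le\sqrt{2L\Phi_0}+D\le\frac{\Phi_0}{\gamma K}+\frac32D,
$$

which proves the theorem in this case.

Let $K\ge J$. For the analysis only, continue the recursion past step $K$. Smoothness gives

$$
f(x_{J-1})-\inf f\le\Phi_0+\gamma J\sqrt{2L\Phi_0}+\tfrac12L\gamma^2J^2\le2\Phi_0+\gamma JD .
$$

Sum the inequalities $f(x_{k+1})\le f(x_k)-\gamma\langle g_k,u_k\rangle+L\gamma^2/2$ over $k=J-1,\dots,J+K-2$, and apply (17). This gives

$$
\frac1K\sum_{j<K}\mathbb E\mathcal H(g_j)\lesssim\chi\Big(\frac{\Phi_0}{\gamma K}+D\Big)+\chi^2(D+\mathcal E),
$$

as required.

**Poisson sampling.** Let $\pi_t=|S_t|/B$. Now $\hat g_t=\pi_t\lambda_tg_t+\zeta_t+\xi_t+z_t$, with

$$
\xi_t=\frac1B\sum_{i=1}^n\Big(1_{i\in S_t}-\frac Bn\Big)\big(\mathrm{clip}_c(\nabla f_i(x_t))-\lambda_tg_t\big).
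$$

By Lemma 3, (11) holds with variance constant 20 in place of 4. Replace $\lambda_t$ by $\pi_t\lambda_t$ in $A$ and $Y$. The drift estimate still holds in expectation, because the bounds (14) are deterministic and $\mathbb E\pi_t=1$.

The inequality $A\ge A_0$ holds unless $\Pi:=\sum_{t=j}^kw_t\pi_t<1/2$. The variable $\Pi$ is independent of $\mathcal F_j$ and has mean in $[1-1/e,1]$. It is a sum of independent variables with values in $[0,\alpha/B]$. Chernoff's bound gives

$$
\mathbb P(\Pi<1/2)\le e^{-B/(120\alpha)}\le e^{-C_1\Lambda}\qquad\text{if }B\ge120C_1\alpha\Lambda .
$$

On this event, (13) fails by at most $2\|g_j\|_\star$, since $\langle g_j,u_k\rangle\ge-\|g_j\|_\star$ and $F_{A_0g_j}\le A_0\|g_j\|_\star$. By (5), the extra expected error is at most

$$
2e^{-C_1\Lambda}\,\mathbb E\big[\mathcal H_{\omega\bar M}(g_j)+\nu\bar M/c\big].
$$

For $C_1$ large enough, (16) absorbs this term in the same way as the old noise. So (17) holds, and the summation is unchanged. ∎

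## Appendix C. Rates

**Proof of Corollary 1.** Since $\max\{c,\|g\|_2\}\le c+\|g\|_2\le c+\|g\|_\star$, inequalities (5) and (6) give

$$
\mathcal H(g)\ge\frac{\|g\|_\star^2}{(1+\nu/c)\|g\|_\star+\nu},\qquad\mathcal H(g)\ge\frac{\|g\|_2^2}{(1+\tau/c)\|g\|_2+\tau},
$$

the second for balanced norms. Each right side is a convex function of the norm that appears in it. Apply Jensen's inequality and solve the resulting quadratic inequality to get the two bounds.

In the stated limit, $\Delta\to0$ and $\mathcal R\to C\mathcal E_0$, where $\mathcal E_0=\min\{\rho b,b\hat b/\tau\}$. Finally, $\tau\mathcal E_0/c\le b$ and $\sqrt{\tau\mathcal E_0}\le b$, which gives (3). ∎

**Proof of Corollary 2.** Set

$$
\tau_0=\max\{\sqrt{c\mathcal Q},\mathcal Q,\hat b\},\qquad\Xi=\min\{\tau_0,c\},\qquad\alpha=\frac{\tau_0^2}{c^2\kappa^2\sigma_0^2K},\qquad\gamma=\frac{\alpha\Xi}{L\Lambda_0}.
$$

Take $K$ large enough that $\alpha<1$, that $\sigma^2\alpha\log(e/\alpha)\le B\tau_0\Xi$, and that the privacy calibration applies. Then $\tau=\tau_0$, $\nu=\rho^2\tau$, and $\mathcal E\le\Xi+b\hat b/\tau$.

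Since $\tau\Xi\ge c\mathcal Q$,

$$
\frac{\Phi_0}{\gamma K}=\frac{c^2\mathcal Q^2}{\Xi\tau^2}\le\Xi .
$$

Since $\tau/\Xi\le\max\{1,\mathcal Q/c\}\le\sqrt{\Lambda_0}\,(1+\mathcal P/c)$,

$$
\frac\nu c+\frac{\alpha\nu}{L\gamma}\le\frac{2\Lambda_0\rho^2\tau}\Xi\le2\Lambda_0^{3/2}e^{\Lambda_0}.
$$

Hence $\Lambda\lesssim\Lambda_0$ and $\Delta\lesssim\Xi\le c$. It follows that $\mathcal R\lesssim\Xi+b\hat b/\tau$.

Both $\Xi$ and $\hat b$ are at most $\min\{\tau,c\}$. Corollary 1 therefore gives

$$
\overline G_2\lesssim\tau+b\lesssim\sqrt{c\mathcal Q}+\mathcal Q+b.\qquad\blacksquare
$$

## Appendix D. Lower Bounds

### D.1 Proof of Theorem 2

We construct a gradient $G$ whose clipped mean $\mu$ makes Muon ascend on average.

**The gradient.** Let $n_0=\lceil9c^2/\sigma^2\rceil\ge9$ and $b_0=c/n_0\in[b/10,b/9]$. Let $Q_p$ be the $r\times N$ matrix with ones in its first $p$ diagonal positions and zeros elsewhere. Put

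$$
\eta=\frac{b_0}{2\sqrt p},\qquad G=AQ_1-\eta Q_p,\qquad\mu=AQ_1+\eta Q_p,
$$

with $p$ and $A$ chosen as follows.

- Case 1: if $b_0<24\tau$, take $p=1$ and $A=0$.
- Case 2: otherwise, take $p=\min\{r,\lfloor b_0^2/(24\tau)^2\rfloor\}$ and $A=\eta p/4$. Then $\eta\ge12\tau$.

In Case 1, $\|G\|_2=b_0/2$. In Case 2, $\|G\|_2^2=b_0^2(p/64+1/8)$. In both cases, using $\sqrt r\,b\le c$,

$$
b\,\big(1+\min\{\sqrt r,b/\tau\}\big)\lesssim\|G\|_2\le\frac{b_0\sqrt r}2\le\frac c{18}.
$$

**The data.** Define

$$
Y^+=-\frac{2cQ_p}{\sqrt p},\qquad Y^-=\frac{n_0G-Y^+}{n_0-1},
$$

so that $\|Y^+\|_2=2c$ and $\|Y^-\|_2<c$. Let $n$ be any multiple of $n_0$. Set $Y_i=Y^+$ for a fraction $1/n_0$ of the indices, and $Y_i=Y^-$ for the rest.

The $Y_i$ have mean $G$ and variance at most $9c^2/n_0\le\sigma^2$. Clipping halves $Y^+$ and leaves $Y^-$ unchanged. The clipped mean is therefore $G-Y^+/(2n_0)=\mu$.

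Now set

$$
f(X)=\langle G,X\rangle+\frac L{2\|G\|_{\rm nuc}^2}\min\{\langle G,X\rangle,0\}^2,\qquad f_i(X)=f(X)+\langle Y_i-G,X\rangle .
$$

The function $f$ is $L$-smooth and bounded below, and Assumption 2 holds. On the half-space $\langle G,X\rangle\ge0$, we have $\nabla f_i=Y_i$.

**Ascent on average.** Let $W=c\sigma_{\rm DP}\sqrt{\alpha/(2-\alpha)}\,Z$ and $u=-\mathrm{LMO}(\mu+W)$. We show that $\mathbb E\langle G,u\rangle<0$.

In Case 1, $G=-\mu$. Lemmas 1 and 2 give $\mathbb E\langle\mu,u\rangle\ge\mathbb EF_\mu(W)>0$.

In Case 2, apply the deterministic inequality (10) to $\mu$, with $W$ in place of $Z$ and $E=0$. This gives

$$
\eta\langle Q_p,u\rangle=\|\mu+W\|_{\rm nuc}-\langle AQ_1+W,u\rangle\ge F_\mu(W)-A\ge\eta p-3p\|W\|_{\rm op}.
$$

By (F1), $\mathbb E\|W\|_{\rm op}\le2\tau\le\eta/6$. Hence $\mathbb E\langle G,u\rangle\le A-\eta p/2<0$.

**The trajectory.** Consider the chain $\tilde m_{k+1}=\beta\tilde m_k+\alpha(\mu+z_k)$ with $\tilde m_0=0$. It is a stable, nondegenerate Gaussian autoregression. It is therefore positive Harris recurrent, and its invariant law is that of $\mu+W$.

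For such chains, time averages of bounded measurable functions converge almost surely to their stationary means (Meyn and Tweedie, 2009, Theorem 17.0.1). Thus

$$
\Sigma_k:=\sum_{t<k}\langle G,\mathrm{LMO}(\tilde m_{t+1})\rangle\to+\infty\qquad\text{almost surely}.
$$

Choose $y_0\ge0$ such that $\mathbb P(\inf_k\Sigma_k\ge-y_0)\ge1/2$, and choose $x_0$ with $\langle G,x_0\rangle=y_0$. On that event, for every $\gamma\le1$, induction gives $m_k=\tilde m_k$ and $\langle G,x_k\rangle=y_0+\gamma\Sigma_k\ge0$. So $\nabla f(x_k)=G$ for all $k$. ∎

### D.2 Proof of Proposition 1

The LMO has zero first coordinate whenever the momentum $(m',m'')$ satisfies $|m'|<\|m''\|_2$. For each $k$, we can write

$$
m_{k+1}=(\mu_k,0)+s_k(Z',Z''),
$$

where $(Z',Z'')$ is standard Gaussian and

$$
|\mu_k|\le c(1-\beta^{k+1}),\qquad s_k^2=\frac{c^2\omega^2}{2-\alpha}(1-\beta^{2k+2})\ge\frac{c^2\omega^2}2(1-\beta^{k+1})^2 .
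$$

Hence $|\mu_k|\le\sqrt2\,s_k/\omega\le s_k\sqrt N/4$. The first coordinate can therefore move at step $k$ only if $|Z'|\ge\sqrt N/4$ or $\|Z''\|_2\le\sqrt N/2$.

The first event has probability at most $2e^{-N/32}$. The second has probability at most $e^{-9N/64}$, by the bound $\mathbb P(\|Z''\|_2^2\le N-2\sqrt{Nx})\le e^{-x}$ of Laurent and Massart (2000). A union bound over the $K$ steps completes the proof. ∎
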